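# The Price of Almost Linear Time in Density Level Set Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Esfandiari, Mirrokni, and Zhong (AAAI'21) make DBSCAN run in $\widetilde O(nD)$ time by counting points in hash buckets instead of balls, and they retain its rate for density level set estimation. We determine how far this approach can be improved when the dimension $D$ grows with $D\ll\log n\ll D^2$, for Poisson samples and failure probability $1/n$. Our lower bounds apply to monotone algorithms that choose core points by adaptively counting or scanning bounded, data-independent buckets of any shape.

Let $r$ be the radius of a ball that holds one expected sample at the target density, and let $\kappa\ge1$ be the condition number of the regularity assumption. With $e^{o(D)}$ work per point, the best Hausdorff error is $(\sqrt2+o(1))(1+\kappa)r$. A lattice hash attains it in $\widetilde O(nD)$ time. The cubic grid has $\sqrt{2\pi e/3}\approx2.39$ in place of $\sqrt2$, while DBSCAN itself goes below the barrier. If every sample in the level set must be a core point, we find the exact tradeoff between work and error in this model.

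## Introduction

DBSCAN (Ester et al. 1996) clusters data by finding the points whose surrounding ball is crowded. These core points estimate a density level set at the Hausdorff rate $\widetilde O(n^{-1/(2\beta+D)})$, where $\beta$ describes the boundary of the set (Jiang 2017). The exponent cannot be improved (Tsybakov 1997; Singh, Scott, and Nowak 2009), so later work has concentrated on speed.

DBSCAN++ reaches this rate in subquadratic time (Jang and Jiang 2019). Esfandiari, Mirrokni, and Zhong (2021), henceforth EMZ, reach it in $\widetilde O(nD)$ time, with no factor exponential in $D$, by replacing balls with grid cells. Shin, Shomorony, and Macgregor (2025) give a dynamic version that uses several shifted grids.

These results do not determine how the leading constant of the error depends on $D$. In high dimension that constant is decisive, because losing a factor $c$ in the error costs a factor of about $c^D$ in samples. An exponential dependence removed from the running time can therefore return in the sample size. We ask whether better cells, more hash tables, or a cleverer use of the buckets can prevent this.

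Our main result is that they cannot, for monotone algorithms with bounded, data-independent buckets and for $D\ll\log n\ll D^2$. We consider both guarantees proved by EMZ. The first bounds the Hausdorff distance between the core and the level set. The second, which we call faithfulness, says that all samples in the level set are core points and no distant sample is. The table gives the limiting worst-case errors in units of $r$, for Poisson samples and failure probability $1/n$.

| Algorithm | Hausdorff error | Faithfulness radius |
|---|---|---|
| Cubic grid of EMZ, best parameters | $\sqrt{2\pi e/3}\,(1+\kappa)$ | $\sqrt{2\pi e/3}\,(1+\kappa)$ |
| Best monotone bucket algorithm with $e^{o(D)}$ work per point | $\sqrt2\,(1+\kappa)$ | $\sqrt2\,(1+\kappa)$ |
| DBSCAN | at most $1+\sqrt2\,\kappa$ | $1+\kappa$, optimal among all algorithms |

One lattice hash attains the middle row in $\widetilde O(nD)$ time. It saves a factor of about $1.69^D$ in samples over the cubic grid. It still needs $2^{D/2+o(D)}$ times as many samples as DBSCAN to be equally faithful, and no algorithm in its class avoids this. As a second result, we find the best faithfulness radius for every exponential work budget.

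The closest lower bounds that we know concern similarity search. Our model extends the list-of-points model (Andoni et al. 2017) with adaptive probes and unit-cost counts. Counts are needed here, since the EMZ rule uses only the size of a bucket. Aamand et al. (2024) prove a sample–time tradeoff in the list-of-points model for selecting among discrete distributions. Kirshanova and Laarhoven (2021) use rearrangement to prove that the spherical filters of Becker et al. (2016) are optimal. The constant $\sqrt2$ comes from a known fact about distances between random points (Arias-de-Reyna, Ball, and Villa 1998; Gluskin and Milman 2004), of which Lemma 12 is a version.

The main new step is the passage from this geometry to Hausdorff error. Exponentially many samples lie near a small cluster, and an algorithm covers the cluster if any one of them notices it. We must show that all of them fail at once, even when they probe adaptively.

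## Algorithms

We write $B(x,s)$ for the closed Euclidean ball, $v_D$ for the volume of $B(0,1)$, and $d(x,A)$ for the distance from $x$ to $A$. We use the standard facts $v_D^{1/D}\le\sqrt{2\pi e/D}$ and $v_D^{1/D}\sim\sqrt{2\pi e/D}$.

### Core Points and Their Guarantees

The input $X$ consists of a Poisson$(n)$ number of independent samples from a density $f$ on $\mathbb R^D$. The target is $L=\{f\ge\lambda\}$, and the output is a core $C\subseteq X$.

**Definition 1.** *An algorithm is **$\rho$-close** if $d_{\rm Haus}(C,L)\le\rho$. It is **$\rho$-faithful** if $X\cap L\subseteq C$ and $d(x,L)\le\rho$ for all $x\in C$. In both cases the property must hold with probability at least $1-1/n$ for every $f$ satisfying Assumption 5 below.*

Theorem 13 of EMZ is a guarantee of the first kind. Their Lemmas 10 and 11 give one of the second kind. Algorithms may know all parameters, but not $f$.

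### Bucket Algorithms

**Definition 2.** *A **bucket algorithm** uses a random seed, independent of the data, to choose a countable family of Borel sets called buckets. Given a point $x$ and a finite set $Y$, it adaptively probes buckets $Q$ in two ways:*

- *a **count** returns $|Y\cap Q|$ and costs $1$;*
- *a **scan** returns $Y\cap Q$ and costs $1+|Y\cap Q|$.*

*It then outputs $\mathcal A(x,Y)\in\{0,1\}$. The core is $\{x\in X:\mathcal A(x,X\setminus\{x\})=1\}$. All probed buckets lie within some finite distance of $x$, which may depend arbitrarily on the parameters.*

*The algorithm has **cost** $T$ if every point of $\mathbb R^D$ lies in at most $T$ buckets and every run costs at most $T$.*

*It is **monotone** if $\mathcal A(x,Y)=0$ implies $\mathcal A(x,Y')=0$ whenever $|Y'\cap Q|\le|Y\cap Q|$ for all buckets counted, and $Y'\cap Q\subseteq Y\cap Q$ for all buckets scanned, in the run on $(x,Y)$.*

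All other computation is free. Monotonicity says that seeing less data cannot turn noise into a core point.

The EMZ core rule is monotone with cost $1$. The rule of Shin, Shomorony, and Macgregor with $t$ grids is monotone with cost $t$. The definition also covers thresholds on the mean, median or minimum of several counts. It covers hashing followed by exact distance checks too, if a point whose buckets exceed the scan budget is declared core.

### Counting in Lattice Cells

**Algorithm 1** Core Points by Cell Counting

1. **Inputs:** $X$, a partition of $\mathbb R^D$ into cells, and a threshold.
2. Sort the points of $X$ by cell.
3. Return the points in cells whose count reaches the threshold.

With a cubic grid, this is Algorithm 2 of EMZ. We also use rounder cells, a familiar device in locality sensitive hashing (Andoni and Indyk 2008).

**Lemma 3.** *There is a partition of $\mathbb R^D$ into cells of volume $1$, each inside a ball of radius $(1+o(1))\sqrt{D/(2\pi e)}$, for which Algorithm 1 takes $\widetilde O(|X|D)$ arithmetic and rounding operations.*

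*Proof.* Rogers (1959) proved that $\mathbb R^b$ has a lattice covering by equal balls with density $b^{O(1)}$. At covolume $1$, such a lattice has squared covering radius $(1+o(1))b/(2\pi e)$.

Let $b=o(D)$ tend to infinity so slowly that a nearest lattice point can be found in $O(\log D)$ operations. Take the product of $\lfloor D/b\rfloor$ copies of this lattice with $\mathbb Z^{D\bmod b}$. Its squared covering radius is at most $(1+o(1))D/(2\pi e)+b/4$. Use its Voronoi cells, which can be located block by block. □

## Theoretical Analysis for Density Level Set Estimation

We use three standard results. The first two are in Last and Penrose (2017), and the third is in Lieb and Loss (2001).

**Lemma 4.** *Let $Y$ be a Poisson process with intensity measure $\Lambda$.*

1. *(Mecke.) For $F\ge0$, the expected sum of $F(y_1,\dots,y_j,Y)$ over tuples of distinct points of $Y$ equals $\int\mathbb E F(y_1,\dots,y_j,Y\cup\{y_1,\dots,y_j\})\,d\Lambda^j$.*
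2. *(Poincaré.) For bounded $F$, $\operatorname{Var}F(Y)\le\mathbb E\sum_{y\in Y}(F(Y)-F(Y\setminus\{y\}))^2$.*
3. *(Riesz.) For sets $A,Q,K$ of finite volume, the volume of $\{(x,y)\in A\times Q:x-y\in K\}$ does not decrease when each set is replaced by the centered ball of the same volume.*

### Regularity Assumptions

The first assumption is that of EMZ, with continuity understood on all of $\mathbb R^D$.

**Assumption 5.** *The density $f$ is continuous with compact convex support, and $L\neq\emptyset$. Whenever $\lambda-\lambda_c\le f(y)<\lambda$,*
$$C_1d(y,L)^\beta\le\lambda-f(y)\le C_2d(y,L)^\beta .$$

Define
$$\kappa=(C_2/C_1)^{1/\beta},\qquad \ell=(\lambda/C_1)^{1/\beta},\qquad r=(n\lambda v_D)^{-1/D}.$$
Thus $\ell$ is the length scale on which the density falls from $\lambda$ to zero.

**Assumption 6.** *The numbers $\beta>0$, $\kappa\ge1$ and $\lambda_c/\lambda\in(0,1)$ are fixed. As $D\to\infty$,*
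$$\lambda v_D(3\ell)^D\le1,\qquad r/\ell\to0,\qquad \log n=o(D^2).$$

The first condition leaves room for a cluster of radius comparable to $\ell$. The second says that the sample resolves this scale. For example, $\lambda=1$ and $\ell=\sqrt D/13$ work whenever $D\ll\log n\ll D^2$. In this range $n^{-1/D}\sim(\log n/n)^{1/(2\beta+D)}$, so $r$ follows the rate of EMZ. Both assumptions are in force from now on.

### Parameters Used in the Analysis

Rescale space so that $r=1$, and let $\mu=\mathrm{vol}/v_D$. Then $\mu(B(x,s))=s^D$, and a cube of diameter $s$ has measure at least $(s/5)^D$.

Write $\Pi(\phi)$ for the Poisson process with intensity $\phi\,d\mu$. The sample is $\Pi(\phi)$ with $\phi=f/\lambda$. Assumption 6 gives
$$(3\ell)^D\le n,\qquad \ell\to\infty,\qquad \ell=e^{o(D)},\qquad n=e^{\omega(D)}.$$
Put
$$\Psi(s)=(1-(s/\ell)^\beta)_+,\qquad k=D^3\ell^{2\beta}=e^{o(D)},\qquad \Gamma=\sqrt{2\pi e/3}.$$
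The radius $\rho>0$ is always a constant, and all statements are for sufficiently large $D$.

For bounded $s>0$, Assumption 5 implies
$$d(y,L)\le s\Rightarrow\phi(y)\ge\Psi(\kappa s),\qquad d(y,L)\ge s\Rightarrow\phi(y)\le\Psi(s).\tag{1}$$
For the first implication, note that $C_2s^\beta<\lambda_c$. So $f$ cannot take the value $\lambda-\lambda_c$ on a shortest segment from $L$ to $y$.

### Upper Bounds

**Lemma 7.** *Fix $0<s<s''<s'$, and let $k\le\mu(U)<\infty$. Each of the following holds with probability $1-e^{-\Omega(D^3)}$.*

1. *If the mean of $\phi$ on $U$ is at least $\Psi(s)$, then $|X\cap U|\ge\Psi(s'')\mu(U)$.*
2. *If the mean is at most $\Psi(s')$, then $|X\cap U|+1<\Psi(s'')\mu(U)$.*

*Proof.* The relative gaps are $\Omega(\ell^{-\beta})$, and $\mu(U)\ell^{-2\beta}\ge D^3$. Apply the Poisson Chernoff bounds. □

Since $n=e^{o(D^2)}$, the Mecke formula lets us apply such a bound at all sample points simultaneously.

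Say that $Q$ has *spread* $a$ if its diameter is at most $2a$ and, uniformly over $x\in Q$, all but an $o(1)$ fraction of $Q$ lies within distance $a+o(1)$ of $x$.

**Lemma 8.** *A set of measure $k$ inside a ball of radius $1+o(1)$ has spread $\sqrt2$. A cube of measure $k$ has spread $\Gamma$.*

*Proof.* Center the ball at $0$ and fix $u\in(0,1)$. If $x,y$ lie in the ball and $\|x-y\|^2>2+2u$, then
$$\|y+ux\|^2=(1+u)\|y\|^2+u(1+u)\|x\|^2-u\|x-y\|^2\le1-u^2+o(1).$$
For each $x$, these points $y$ have measure $o(1)$.

The cube has side $s$ with $Ds^2\to2\pi e$, so its diameter tends to $\sqrt3\,\Gamma<2\Gamma$. For $x$ in the cube and uniform $y$, the terms $(x_i-y_i)^2$ are independent, at most $s^2$, and have mean at most $s^2/3$. Apply Hoeffding's inequality. □

**Theorem 9.** *Under Assumptions 5 and 6, with suitable parameters:*

1. *Algorithm 1 with lattice cells is $\rho$-close and $\rho$-faithful for every $\rho>\sqrt2(1+\kappa)$.*
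2. *Algorithm 1 with cubic cells is $\rho$-close and $\rho$-faithful for every $\rho>\Gamma(1+\kappa)$.*
3. *DBSCAN is $\rho$-faithful for every $\rho>1+\kappa$, and $\rho$-close for every $\rho>1+\sqrt2\kappa$.*

*Proof.* For the first two parts, scale the cells to measure $k$. By Lemmas 3 and 8 they have spread $a=\sqrt2$ or $a=\Gamma$. Fix $\kappa a<s<s'<\rho-a$.

By (1), a cell that meets $L$ has mean at least $\Psi(s)$. There are at most $2n$ such cells, so by Lemma 7 all of them reach the threshold. Hence $X\cap L\subseteq C$, and every point of $L$ is within $2a<\rho$ of a core point. A cell containing a point farther than $\rho$ from $L$ avoids $L$ and has mean at most $\Psi(s')$. Hence no such sample point is core.

For DBSCAN, use balls of measure $k$, whose radius is $R=1+o(1)$. If $x\in L$, then $\phi\ge\Psi(\kappa R)$ on $B(x,R)$. If $d(x,L)>\rho$, then $\phi\le\Psi(\rho-R)$ there. Lemma 7 gives faithfulness.

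For closeness, fix $\sqrt2\kappa<s<s'<\rho-1$. A ball $B(x,R)$ that meets $L$ has mean at least $\Psi(s)$, by Lemma 8. So all samples within $R$ of $L$ are core, and none beyond $\rho$ is. By (1) and packing, a maximal $(1/D)$-separated subset of $L$ has at most $2n(2D)^D$ points. Each has a sample within distance $R$, except with probability $e^{-k/2}$. A union bound finishes the proof. □

### Hard Densities

Let $g$ be continuous with nonempty zero set $L$, and suppose that $d(\cdot,L)\le g\le\kappa\,d(\cdot,L)$. If $\Psi\circ g$ vanishes outside $B(0,3\ell)$, then its mass is less than $n$. We pad it to
$$\max\{\Psi(g(y)),\ c_R(1-\|y\|/R)_+\},$$
choosing $c_R>0$ to make the mass $n$. As $R\to\infty$ we have $c_R\to0$. For large $R$, the padded function is therefore $f/\lambda$ for a density $f$ that satisfies Assumption 5 and has level set $L$.

Let $W=B(0,\ell)$. The labels that a bucket algorithm assigns in $W$ depend only on a bounded region. On that region, the law of the padded sample converges in total variation to that of $\Pi(\Psi\circ g)$. So guarantees about core points in $W$ also hold for the input $\Pi(\Psi\circ g)$, and we may drop the padding.

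For $B(z,s)\subset W$ we use two such intensities.

- The **hole** $H_{z,s}$ has $g=d(\cdot,L)$, where $L=\{y\in B(0,2\ell):\|y-z\|\ge s\}$. On $B(0,2\ell)$ it equals $\Psi((s-\|y-z\|)_+)$.
- The **peak** $P_{z,s}$ has $g(y)=\kappa(\|y-z\|-s)_+$ and $L=B(z,s)$. It vanishes outside $B(0,2\ell)$.

Both are at most $1$. For bounded $s$, the hole is at least $1/2$ on $W$.

Suppose that the guarantee prescribes the labels on a set $E\subset W$, where $\mu(E)\le1$ and $1/2\le\phi\le1$. By Cauchy–Schwarz, the expected number of wrong labels in $E$ is at most $(\mathbb E|X\cap E|^2/n)^{1/2}\le\sqrt{2/n}$. The Mecke formula gives
$$\int_E\Pr[\mathcal A(x,\Pi(\phi))\text{ is wrong}]\,d\mu(x)\le3/\sqrt n.\tag{2}$$

Given $\rho$, fix constants $\delta>1$ and $\epsilon\in(0,1/3)$ with
$$\rho+(3+2\kappa)\epsilon\le(1+\kappa)\delta.\tag{3}$$
Let $W'=B(0,\ell-\sqrt\ell)$ and $W''=B(0,\ell-2\sqrt\ell)$. Both have measure $e^{-o(D)}\mu(W)$. For $x\in W'$ define
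$$\alpha_0(x)=\Pr[\mathcal A(x,\Pi(H_{x,\rho+2\epsilon}))=1],\qquad \alpha_1(x)=\Pr[\mathcal A(x,\Pi(P_{x,2\epsilon}))=0].$$

**Lemma 10.** *If a monotone bucket algorithm is $\rho$-close or $\rho$-faithful, then $\int_{W'}\alpha_0\,d\mu\le e^{-\omega(D)}\mu(W)$. If it is $\rho$-faithful, the same bound holds for $\alpha_1$.*

*Proof.* Let $E=\{x\in W':\|x-z\|<\epsilon\}$ be nonempty. Under $H_{z,\rho+\epsilon}$, every point of $E$ is farther than $\rho$ from $L$. Also $H_{x,\rho+2\epsilon}\le H_{z,\rho+\epsilon}$ for $x\in E$. Monotonicity and (2) give $\int_E\alpha_0\,d\mu\le3/\sqrt n$.

Integrating over $z$ yields $\epsilon^D\int_{W'}\alpha_0\,d\mu\le3\mu(W)/\sqrt n$, and $n=e^{\omega(D)}$. For $\alpha_1$, argue in the same way using $P_{x,2\epsilon}\ge P_{z,\epsilon}$. □

Next we compare a hole at $x\in W'$ with a peak at $p\in W'$. Put $\phi_0=H_{x,\rho+2\epsilon}$, $\phi_1=P_{p,2\epsilon}$ and
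$$V=B(p,\delta)\cup\{y:\|y-p\|+\|y-x\|\le2\delta\}.$$
Then $V\subseteq B(p,2\delta)\subset W$, and $V=B(x,\delta)$ if $p=x$.

For $y\notin V$ we have $\kappa\|y-p\|+\|y-x\|>(\kappa-1)\delta+2\delta$. Together with (3) and $\delta>3\epsilon$, this gives
$$\kappa(\|y-p\|-2\epsilon)\ge(\rho+2\epsilon-\|y-x\|)_++\epsilon.$$
Consequently, for some $\eta=\Theta(\ell^{-\beta})=e^{-o(D)}$,
$$\phi_1\le\phi_0\ \text{ outside }V,\qquad \phi_1\le\phi_0-\eta\ \text{ on }W\setminus V.\tag{4}$$

For all $x$ and $p$ at once, realize $Y_i=\Pi(\phi_i)$ as the points under the graph of $\phi_i$ in a single Poisson process on $\mathbb R^D\times[0,1]$. Then $N=Y_1\setminus Y_0$ is a Poisson process on $V$ with intensity at most $1$, and it is independent of $Y_0$.

Define the weight of a bucket by $w(Q)=\mu(Q\cap W)$. Cost $T$ implies $\sum_Qw(Q)\le T\mu(W)$. For a parameter $M\ge D^2/\eta$, call $Q$ *large* if $w(Q)\ge M$ and *small* otherwise.

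**Lemma 11.** *Let $T=e^{O(D)}$, and fix $x$, $p$ and the seed. With probability $1-e^{-\Omega(D^2)}$, every large bucket $Q$ satisfies the following.*

1. $|Y_0\cap Q|\ge w(Q)/4$.
2. *If $\mu(Q\cap V)\le\eta w(Q)/10$, then $|Y_1\cap Q|\le|Y_0\cap Q|$.*

*Proof.* The count in part 1 has mean at least $w(Q)/2$, so part 1 fails with probability at most $e^{-w(Q)/16}$.

For part 2, let $Z_+=|(Y_1\setminus Y_0)\cap Q|$ and $Z_-=|(Y_0\setminus Y_1)\cap Q|$. These are independent Poisson variables. By (4), $\mathbb EZ_+\le0.1\eta w(Q)$ and $\mathbb EZ_-\ge0.9\eta w(Q)$. Hence
$$\Pr[Z_+>Z_-]\le\mathbb E\,2^{Z_+-Z_-}=e^{\mathbb EZ_+-\mathbb EZ_-/2}\le e^{-D^2/3}.$$
There are at most $T\mu(W)\le Tn=e^{o(D^2)}$ large buckets, so a union bound applies. □

### The Geometry of a Bucket

Write $I_s(A,Q)=\int_A\mu(Q\cap B(x,s))\,d\mu(x)$.

**Lemma 12.** *Let $\mu(A)=a^D$ and $\mu(Q)=q^D$. If $0<\sigma=s^2/(a^2+q^2)\le1$, then*
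$$I_s(A,Q)\le(D+1)\,(\sigma(2-\sigma))^{D/2}\mu(A)\mu(Q).$$

*Proof.* By the Riesz inequality we may take $A=B(0,a)$ and $Q=B(0,q)$. For any $z\ge0$, the pairs counted by $I_s$ lie in the ellipsoid
$$\frac{\|x\|^2}{a^2}+\frac{\|y\|^2}{q^2}+\frac{z\|x-y\|^2}{a^2+q^2}\le2+z\sigma.$$
The underlying $2\times2$ form has determinant $(1+z)/(aq)^2$. So the ellipsoid has $\mu\times\mu$ measure
$$\frac{v_{2D}}{v_D^2}\left(\frac{(2+z\sigma)aq}{\sqrt{1+z}}\right)^D.$$
Now use $v_{2D}/v_D^2=(D+1)\int_0^1(u(1-u))^{D/2}du\le(D+1)2^{-D}$, and take $z=2(1-\sigma)/\sigma$. □

**Corollary 13.** *Fix $\xi\in(0,1)$, and let $\theta=e^{-\gamma D}$ for any sufficiently small constant $\gamma>0$. For $0<s\le3$ and $\theta\le\mu(Q)<\infty$, the set*
$$A_s(Q)=\{x:\mu(Q\cap B(x,s))\ge\theta\mu(Q)\}$$
*has measure at most $((s^2-1)_++\xi)^{D/2}$.*

*Proof.* Otherwise take a subset $A$ of exactly that measure. For small $\gamma$ we have $q^2\ge1-\xi/2$. Thus $a^2+q^2\ge s^2+\xi/2$, and $\sigma\le\sigma_0=9/(9+\xi/2)<1$. Lemma 12 gives $\theta\le(D+1)(\sigma_0(2-\sigma_0))^{D/2}$, which is false for small $\gamma$. □

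### The Barrier for Near Linear Time

An algorithm that spends $\mathrm{poly}(D,\log n)$ work on each point has cost $e^{o(D)}$, so the next theorem applies to it.

**Theorem 14.** *Under Assumptions 5 and 6, no monotone bucket algorithm of cost $e^{o(D)}$ is $\rho$-close for a constant $\rho<\sqrt2(1+\kappa)$.*

*Proof.* Suppose that one is, with cost $T$. Choose $\delta\in(1,\sqrt2)$ and $\epsilon$ satisfying (3), and set $M=5T+D^2/\eta=e^{o(D)}$. We show that a peak at a typical $p$ has no core point within distance $\rho$. The seed is fixed until Step 3.

*Step 1: for almost all pairs $(p,x)$, no bucket concentrates on $V$.* Fix $\delta'\in(\delta,\sqrt2)$ and put $b=\delta'^2-1\in(0,1)$. Round distances up to positive multiples of $\delta'-\delta$. This gives a set $\mathcal S$ of $O(1)$ pairs $(s_1,s_2)$, each with $s_1+s_2\le2\delta'$, such that
$$V\subseteq B(p,\delta)\cup\bigcup_{(s_1,s_2)\in\mathcal S}\big(B(p,s_1)\cap B(x,s_2)\big).$$
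If $s_1,s_2\ge1$, then $1\le s_1s_2\le\delta'^2$, so
$$(s_1^2-1)(s_2^2-1)=(s_1s_2-1)^2-(s_1-s_2)^2\le b^2<b.$$
We can therefore choose $\xi$ so that $\delta^2-1+\xi\le b$ and $\prod_{i=1}^2((s_i^2-1)_++\xi)\le b$ throughout $\mathcal S$. Take $\theta=e^{-\gamma D}$ from Corollary 13, with $e^\gamma\sqrt b<1$.

At most $T\mu(W)/\theta$ buckets have $w(Q)\ge\theta$. Call $p$ *bad* if $p\in A_\delta(Q\cap W)$ for one of these buckets. Call $(p,x)$ *bad* if it lies in $A_{s_1}(Q\cap W)\times A_{s_2}(Q\cap W)$ for one of them and some $(s_1,s_2)\in\mathcal S$. The bad points and the bad pairs each have measure at most
$$|\mathcal S|\,T\mu(W)\,b^{D/2}/\theta=e^{-\Omega(D)}\mu(W).\tag{5}$$
If neither $p$ nor $(p,x)$ is bad, then every bucket satisfies
$$\mu(Q\cap V)\le(|\mathcal S|+1)\,\theta\max\{1,w(Q)\}.\tag{6}$$

*Step 2: under (6), $x$ is very unlikely to notice the peak.* For a finite set $S$, let $U(S)$ be the union of the small buckets probed in the run on $(x,Y_0\cup S)$. By (6),
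$$\mu(U(S)\cap V)\le\zeta:=TM(|\mathcal S|+1)\theta=e^{-\gamma D+o(D)}.$$

Assume the conclusions of Lemma 11. Every large bucket then holds more than $T$ points of $Y_0$, so none of these runs scans it. By (6), it also has $|Y_1\cap Q|\le|Y_0\cap Q|$.

Suppose that $S\subseteq N$, that $\mathcal A(x,Y_0\cup S)=0$, and that $N\setminus S$ misses $U(S)$. Then $Y_1\cap Q\subseteq(Y_0\cup S)\cap Q$ for every small bucket probed. Monotonicity gives $\mathcal A(x,Y_1)=0$.

Fix an integer $J$. If $\mathcal A(x,Y_1)=1$, we can thus start from $S=\emptyset$ and keep adding a point of $(N\setminus S)\cap U(S)$ while the answer is $0$. One of two events must occur.

- (a) There are distinct $y_1,\dots,y_J\in N$ with $y_{i+1}\in U(\{y_1,\dots,y_i\})$ for $0\le i<J$.
- (b) For some $0\le j<J$, there are distinct $y_1,\dots,y_j\in N$ with $\mathcal A(x,Y_0\cup\{y_1,\dots,y_j\})=1$.

Condition on $Y_0$, apply the Mecke formula to $N$, and integrate out $y_J,\dots,y_1$ in that order. This bounds the probability of (a) by $\zeta^J$.

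For (b), apply the Mecke formula first to $N$ and then to $Y_0$, whose intensity on $V$ is at least $1/2$. The expected number of $j$-tuples is at most
$$\int_{V^j}\Pr[\mathcal A(x,Y_0\cup\{y_1,\dots,y_j\})=1]\,d\mu^j\le2^j\,\mathbb E\big[|Y_0\cap V|^j\,\mathcal A(x,Y_0)\big].$$
Since $\mu(V)=e^{O(D)}$, Cauchy–Schwarz now yields
$$\Pr[\mathcal A(x,Y_1)=1]\le e^{-\Omega(D^2)}+\zeta^J+e^{O(JD)}\sqrt{\Pr[\mathcal A(x,Y_0)=1]}.\tag{7}$$

*Step 3: averaging.* For each $p\in W''$, the input $Y_1$ must produce a core point in $B(p,\rho)\subset W'$ with probability at least $1-1/n$. For bad $p$, bound this probability by $1$. For other $p$, bound it by the expected number of such core points, which is at most
$$\int_{B(p,\rho)}\Pr[\mathcal A(x,Y_1)=1]\,d\mu(x).$$
Integrate over $p$ and the seed. By (5), (7) and Jensen's inequality,
$$\Big(1-\frac1n\Big)\frac{\mu(W'')}{\mu(W)}\le e^{-\Omega(D)}+\rho^D\zeta^J+e^{O(JD)}\Big(\frac1{\mu(W)}\int_{W'}\alpha_0\,d\mu\Big)^{1/2}.$$
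Choose the constant $J$ with $\rho e^{-\gamma J}<1$. By Lemma 10 the right side is $e^{-\Omega(D)}$. The left side is $e^{-o(D)}$, a contradiction. □

**Remark 15.** Fix $\rho<\sqrt2(1+\kappa)$. There is a constant $K$ such that cost $e^{D/K}$ is insufficient whenever $D\ge K$, $\ell\ge K$ and $(3\ell)^D\le n\le e^{D^2/K}$. Otherwise, counterexamples with $K\to\infty$ would contradict Theorem 14. Taking $\ell=K$ and $n=(3K)^D$ gives a lower bound of $n^{\Omega(1)}$ on the cost per point in dimension $\Theta(\log n)$.

Theorem 14 also holds for every norm, with $v_D$ the volume of its unit ball. Its proof uses only the triangle inequality, the identity $\mu(B(x,s))=s^D$, and Lemma 12, whose first step removes the dependence on the norm.

### The Cubic Grid

Cubes fall short of the barrier because of their corners.

**Theorem 16.** *Under Assumptions 5 and 6, let $\rho<\Gamma(1+\kappa)$. For every side length and threshold, Algorithm 1 with the cubic grid is neither $\rho$-close nor $\rho$-faithful.*

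*Proof.* Suppose that it has one of the guarantees. Choose $\delta\in(1,\Gamma)$ and $\epsilon$ satisfying (3), and take $x=p=0$. Let $Q_0=[0,s)^D$ be the cell at the origin, and write $m_i(Q)=\int_Q\phi_i\,d\mu$. Let the threshold be $j+1$, and put $u(m)=\Pr[\mathrm{Poisson}(m)\ge j]$. We claim that $u(m_1(Q))\le e^{-\omega(D)}$ for every cell $Q$.

First suppose $\mu(Q_0)\ge1/2$. Then $Ds^2/3\ge\Gamma^2-o(1)$, so Hoeffding's inequality gives $\mu(Q_0\cap V)\le e^{-\Omega(D)}\mu(Q_0)$. If $Q_0\not\subseteq W$, then $w(Q_0)\ge(\ell/5)^D$, while $\mu(V)=\delta^D$. In either case $\mu(Q_0\cap V)\le e^{-\Omega(D)}w(Q_0)$. By (4), $m_1(Q_0)\le m_0(Q_0)$. Since $\phi_1$ is radially nonincreasing, every cell has $m_1(Q)\le m_1(Q_0)$. Apply (2) under $\phi_0$ to the cube of diameter $\epsilon$ in the corner of $Q_0$. This gives $(\epsilon/5)^Du(m_0(Q_0))\le3/\sqrt n$, and the claim follows.

Now suppose $m=\mu(Q_0)<1/2$. Cells have diameter less than $5$, so those meeting $B(0,\epsilon)$ have $m_0(Q)\ge m/2$. By (2), $u(m/2)\le e^{-\omega(D)}$. Moreover,
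$$u(m/2)\ge e^{-1}(m/2)^j/j!\ge e^{-1}(m^j/j!)^2\ge e^{-1}u(m)^2.$$
Since $m_1(Q)\le m$, the claim follows again.

Under $\phi_1$, the expected number of core points in $B(0,\rho+\epsilon)$ is therefore $e^{-\omega(D)}$. Closeness requires such a point with probability at least $1-1/n$. Faithfulness requires one with probability at least $1-e^{-\epsilon^D}-1/n=e^{-O(D)}$. Both are impossible. □

## Beyond Near Linear Time

For faithfulness we can determine exactly what additional work buys. Define
$$\Phi(\tau)=\sqrt{2-2\sqrt{1-1/\tau}}\quad(1\le\tau\le4/3),\qquad \Phi(\tau)=1\quad(\tau>4/3).$$
The function $h(\delta)=\delta\sqrt{1-\delta^2/4}$ increases on $[0,\sqrt2]$, and $h(\Phi(\tau))^2=1/\tau$ for $\tau\le4/3$.

**Lemma 17.** *For $0<\delta\le\sqrt2$ and sets of finite measure,*
$$I_\delta(A,Q)\le4(D+1)h(\delta)^D\big(\mu(A)+\mu(Q)+\mu(A)\mu(Q)\big).$$

*Proof.* We first show that two sets of measure at most $s^D\le1$ have $I_\delta\le(D+1)(s\,h(\delta))^D$. Enlarge both to measure $s^D$. If $\delta\le\sqrt2s$, Lemma 12 gives the bound $(D+1)(\delta^2(s^2-\delta^2/4))^{D/2}$, which suffices. Otherwise use $I_\delta\le s^{2D}$ and $s<\delta/\sqrt2\le h(\delta)$.

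For general sets of positive measure, let $s^D=\min\{1,\mu(A),\mu(Q)\}$. Cut $A$ and $Q$ into at most $2\mu(A)/s^D$ and $2\mu(Q)/s^D$ pieces of measure at most $s^D$, and sum over pairs of pieces. □

**Theorem 18.** *Under Assumptions 5 and 6, fix $\tau\ge1$.*

1. *No algorithm of any kind is $\rho$-faithful for $\rho<1+\kappa$.*
2. *No monotone bucket algorithm of cost $\tau^{D/2}e^{o(D)}$ is $\rho$-faithful for $\rho<\Phi(\tau)(1+\kappa)$.*
3. *For every $\rho>\Phi(\tau)(1+\kappa)$, some monotone bucket algorithm of cost $\tau^{D/2}$ is $\rho$-faithful.*

*Proof. Part 1.* Choose $\epsilon>0$ with $s=\rho/(1+\kappa)+\epsilon<1$. The intensities $H_{0,\rho+\epsilon}$ and $\max\{H_{0,\rho+\epsilon},P_{0,\epsilon}\}$ both have the admissible form $\Psi\circ g$, and they differ only in $B(0,s)$. After padding with the same $R$, their $L^1(\mu)$ distance is at most $2s^D=o(1)$.

Couple the two samples through their common intensity. With probability at least $\epsilon^D/8>2/n$, they coincide and contain a point of norm less than $\epsilon$. The two guarantees prescribe opposite labels for that point, a contradiction.

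*Part 2.* By part 1 we may assume $\tau<4/3$. Suppose that such an algorithm exists, with cost $T$. Choose $\delta\in(1,\Phi(\tau))$ and $\epsilon$ satisfying (3), so that $\tau h(\delta)^2<1$. Take $p=x$ and $M=D^2/\eta$.

Let $\mathcal E(x)$ consist of the buckets probed in the run on $(x,Y_0)$ that are small, are scanned, or satisfy $\mu(Q\cap B(x,\delta))>\eta w(Q)/10$. If part 1 of Lemma 11 fails, set $\mathcal E(x)=\emptyset$ instead.

Suppose that the conclusions of Lemma 11 hold and $N$ misses every bucket in $\mathcal E(x)$. Then $\mathcal A(x,Y_0)=0$ implies $\mathcal A(x,Y_1)=0$. Since $N$ is independent of $Y_0$ and the seed,
$$1\le\alpha_0(x)+\alpha_1(x)+e^{-\Omega(D^2)}+\mathbb E\sum_{Q\in\mathcal E(x)}\mu(Q\cap B(x,\delta)).$$
Put $A_Q=\{x\in W':Q\in\mathcal E(x)\}$. Integrating over $W'$ and using Lemma 10 gives
$$\tfrac12\mu(W')\le\mathbb E\sum_QI_\delta(A_Q,Q\cap W).\tag{8}$$

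Both $\sum_Q\mu(A_Q)$ and $\sum_Qw(Q)$ are at most $T\mu(W)$. The remaining sum in Lemma 17 is
$$\sum_Q\mu(A_Q)w(Q)=\int_{W'}\sum_{Q\in\mathcal E(x)}w(Q)\,d\mu(x),$$
which we split into three contributions.

- Small buckets contribute at most $TM\mu(W)$.
- Large scanned buckets contribute at most $4T\mu(W)$, because scanning $Q$ costs at least $w(Q)/4$.
- The other large buckets contribute at most $T\mu(W)$. Indeed, Corollary 13 with $\xi=2-\delta^2$ shows that each meets the third condition only for a set of $x$ of measure at most $1$.

By Lemma 17, the right side of (8) is at most $e^{o(D)}T\,h(\delta)^D\mu(W)=e^{-\Omega(D)}\mu(W)$. This is a contradiction.

*Part 3.* For $\tau=1$, use Theorem 9. Otherwise choose $\delta\in(\Phi(\tau),\sqrt2)$ with $(1+\kappa)\delta<\rho$. We use random unit balls, a Euclidean analogue of the filters of Becker et al. (2016).

Two unit balls whose centers are at distance $\delta$ meet in a lens. The lens contains a cone of height $1-\delta/2$ over a $(D-1)$-ball of radius $\sqrt{1-\delta^2/4}$, and it lies in a ball of that radius. Its measure is therefore $\nu=(1-\delta^2/4)^{D/2}e^{o(D)}$. Set
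$$t_0=6k/(\delta^D\nu),\qquad t=D^3t_0=h(\delta)^{-D}e^{o(D)}.$$
Draw centers from $\Pi(t)$, and let $Z$ be the set of points within distance $1$ of more than $2t$ centers. The buckets are the unit balls around the centers, with $Z$ removed.

Label $x\in Z$ as noise. For any other $x$, count the buckets whose centers lie in $B(x,1)$. If some count exceeds $D^3$, label $x$ core. Otherwise scan these buckets, and let $U$ be the intersection of their union with $B(x,\delta)$. Apply the threshold of Lemma 7 to $U$, with $s=\kappa\delta$ and $s'=\rho-\delta$.

This algorithm is monotone. Its cost is at most $2t(D^3+2)\le\tau^{D/2}$, because $h(\delta)^2>1/\tau$.

We claim that, for each fixed $x$, we have $x\notin Z$ and $\mu(U)\ge k$ with probability $1-e^{-\Omega(D^3)}$. Split the centers into $D^3$ independent copies of $\Pi(t_0)$. For one copy, let $F$ be the measure of the part of $B(x,\delta)$ covered by its balls with centers in $B(x,1)$. Since $t_0\nu=o(1)$,
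$$\mathbb EF\ge\delta^D(1-e^{-t_0\nu})\ge3k.$$
Deleting one center lowers $F$ by at most $1$, and these losses sum to at most $F$. The Poincaré inequality gives $\operatorname{Var}F\le\mathbb EF$, so $\Pr[F<2k]\le1/2$. Thus some copy has $F\ge2k$, except with probability $2^{-D^3}$.

Any fixed point lies in $Z$ with probability at most $e^{-t/3}$. By Markov's inequality, removing $Z$ loses more than $k$ with probability at most $\delta^De^{-t/3}$. This proves the claim.

If $x\in L$, then $\phi\ge\Psi(\kappa\delta)$ on $U$. If $d(x,L)>\rho>2$, then $\phi\le\Psi(\rho-\delta)$ on $U$. In the latter case the probed buckets also avoid $L$, so some count exceeds $D^3$ only with probability $e^{-\Omega(D^3)}$. Lemma 7 and the Mecke formula complete the proof. □

**Remark 19.** Fix a target faithfulness radius in the original units, and let $n_*$ be the sample size that DBSCAN needs to reach it. Since $r\propto n^{-1/D}$, cost $\tau^{D/2}$ requires $n_*\Phi(\tau)^De^{o(D)}$ samples. For $\tau\le4/3$, the total cost is then
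$$n_*\,(1-\Phi(\tau)^2/4)^{-D/2}e^{o(D)}.$$
The overhead falls from $2^{D/2}$ at $\tau=1$ to $(4/3)^{D/2}$ at $\tau=4/3$. So for a given accuracy, the near linear algorithm is the most expensive point on the optimal curve.

**Scope.** Theorem 14 and part 2 of Theorem 18 concern the model of Definition 2. They do not cover data-dependent buckets, rules that subtract counts, or outputs that are not subsets of the sample. For $\tau>1$, part 3 of Theorem 18 bounds the cost in that model, which does not charge for locating buckets or computing thresholds. We have not determined the best Hausdorff constant for unrestricted algorithms.
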